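\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def \BB{{\mathbb B}}
\def \BR{{\mathbb R}}
\def \BZ{{\mathbb Z}}
\def \qed{\hfill $\Box$ \vskip 5pt}

\begin{document}

\title{Moment convergence from change point diagnostics
under a sharp mixing condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The moment convergence of an estimator is usually proved under conditions much
stronger than those needed for its limit distribution. We show that, for a
bounded convex parameter space and data with strong mixing coefficients
$\alpha(r)=o(r^{-p/2})$, the extra conditions can be replaced by a comparison
of parts of the sample. First, take stationary data satisfying the usual
conditions for the Brownian bridge limit of the $Z$-process change point test,
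with a bounded variance estimator. Conditionally on acceptance by this test,
the moments of the $Z$-estimator converge up to order $p$. Second, every
estimator with values in a separable Banach space which is $\sqrt n$-asymptotically
linear on long stretches of the sample, with a nonzero Gaussian limit, agrees
with probability tending to one with an explicit estimator whose moments
converge up to order $p$. Neither result needs higher moments or a rate for a
remainder term. In both, no weaker condition on the mixing rate suffices, and in
the second, asymptotic linearity cannot be weakened to asymptotic normality.
Applications to semiparametric efficiency, diffusion processes and Cox's
regression model are given.
\end{abstract}

\section{Introduction}

Negri and Nishiyama (2012) studied two problems side by side: the moment
convergence of $Z$-estimators, and the detection of change points by partial
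estimating functions. This paper shows that the method for the second problem
also answers the first. We outline our two themes and then fix the notation and
the examples.

\subsection{Theme I: Moment convergence given the $Z$-process test}

To see the difficulty, let $X_1,X_2,\ldots$ be i.i.d.\ with mean
$\theta_0\in\Theta=(-1,1)$ and variance one, and let $\widehat\theta_n$ be the
sample mean, replaced by $0$ when it falls outside $\Theta$. With $G$ standard
Gaussian,
\begin{equation}\label{mc}
\lim_{n\to\infty}E[\psi(\sqrt n(\widehat\theta_n-\theta_0))]=E[\psi(G)]
\end{equation}
for every bounded continuous $\psi$. We say that {\em the moments converge up to
order $p$} if (\ref{mc}) holds for every continuous $\psi$ such that
\begin{equation}\label{poly}
|\psi(x)|\leq C(1+\|x\|)^p
\end{equation}
for some $C$. Such a property is needed to approximate mean squared errors and
to justify information criteria. It may well fail. If the density has tails of
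order $|y|^{-3}(\log|y|)^{-2}$, then an observation of size about $n/2$ occurs
with probability of order $n^{-1}(\log n)^{-2}$, and all absolute moments of order
$p>2$ diverge.

The general theories therefore impose additional conditions. Ibragimov and
Has'minskii (1981) used exponential inequalities for the likelihood ratio random
field. Yoshida (2011) derived polynomial type inequalities from high order
moment conditions on a quasi-likelihood and its derivatives. Nishiyama (2010)
and Kato (2011) used maximal inequalities. For $Z$-estimators, Negri and
Nishiyama (2012) assumed high order moment bounds for the estimating function,
a rate of uniform convergence in $L_q$ for its derivative, and non-degeneracy of
the limiting derivative on the whole of $\Theta$.

A sample with an observation of size $n/2$, however, does not look homogeneous.
The $Z$-process statistic, introduced by Horv\'ath and Parzen (1994) and
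developed by Negri and Nishiyama (2012), is here
\[
{\cal T}_n=\max_{t\leq n}\frac1n\Bigl|\sum_{k=1}^t(X_k-\widehat\theta_n)\Bigr|^2 .
\]
We prove that, for every critical value $c>0$ and every continuous $\psi$ of
polynomial growth,
\[
\lim_{n\to\infty}E[\psi(\sqrt n(\widehat\theta_n-\theta_0))\mid{\cal T}_n\leq c]=E[\psi(G)].
\]
Theorem \ref{main1} gives this for general, possibly non-smooth, estimating
functions, up to order $p$ when $\alpha(r)=o(r^{-p/2})$. Its conditions on the
estimating function involve only convergence in probability and in distribution.
The reason is simple. When the test accepts, $\widehat\theta_n$ almost solves
the estimating equation on every stretch of the sample. A large error then
requires many separate stretches to be misleading at once.

\subsection{Theme II: Moment convergent versions of general estimators}

Now suppose that we know nothing about an estimator except an expansion
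\begin{equation}\label{al}
\sqrt n(\widehat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{k=1}^n\varphi_k+o_P(1)\to^dG,
\end{equation}
with a nonzero centered Gaussian $G$, valid also on long stretches of the sample.
The estimator may come from any algorithm, and the remainder may vanish
arbitrarily slowly. For bounded convex $\Theta$, Theorem \ref{main2} constructs
from the estimates on such stretches an estimator $\widetilde\theta_n$ with
\[
P(\widetilde\theta_n=\widehat\theta_n)\to1,
\]
whose moments converge up to order $p$ whenever $\alpha(r)=o(r^{-p/2})$. The
construction does not depend on $p$, on $\alpha$ or on the model. Theorem
\ref{sharp} shows that, under any weaker condition on the mixing rate, there is
a model in which no estimator has this property. For instance,
$r\alpha(r)\to0$ is exactly the mixing rate which guarantees that moment
convergence up to order two can be achieved.

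The closest earlier work concerns medians of block estimators, which go back to
Nemirovsky and Yudin (1983); see Hsu and Sabato (2016) for metric spaces. For
independent data, Minsker and Strawn (2017) merged general asymptotically normal
estimators. Their limit theorem ties the number of blocks to a rate of normal
approximation, and the median inflates the variance by $\pi/2$ (by less for Huber's
loss). Minsker (2022) removed the inflation for the mean, and Passeggeri and Reid
(2022) used quantiles of block estimators against contamination. Devroye {\em et
al.}\ (2016) combined several block sizes to obtain sub-Gaussian estimators of a
mean. Lerasle and Oliveira (2011) and Lovas and Tukora (2026) treated medians of
means for mixing data. Our problem is to keep the original estimator with
probability tending to one, without a rate in (\ref{al}), using only consecutive
observations, and without losing a logarithm in the mixing rate.

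We borrow three devices: the iterated median of Rousseeuw and Bassett (1990),
Cantor type blocking as in Merlev\`ede, Peligrad and Rio (2009), and the bounding
of moments by doubling the sample size as in Ibragimov (1975). Terms of order
$\alpha(n)$ in large deviation bounds are familiar for sums; see Rio (2017).

The theories of Ibragimov and Has'minskii and of Yoshida concern the original
estimator without conditioning, so our results do not contain them. We also do
not treat models whose limiting information is random.

\subsection{Notations and examples}\label{notations}

A {\em window} $I$ is a set of consecutive indices, and $|I|$ is its length. The
strong mixing coefficient is
\[
\alpha(r)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_i:i\leq k),\
B\in\sigma(X_i:i>k+r),\ k\geq1\}.
\]
For a triangular array the supremum is also taken over the rows. For independent
data $\alpha\equiv0$, and then our mixing conditions hold for every $p$. If
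$\xi\geq0$ and the event $B$ are determined by two windows with at least $r$
indices between them, then
\begin{equation}\label{cov}
E[\xi1_B]-E[\xi]P(B)\leq\int_0^\infty\min\{\alpha(r),t^{-2}E[\xi^2]\}\,dt
=2\sqrt{E[\xi^2]\alpha(r)}.
\end{equation}
This remains true if each side also depends on its own independent randomization.
We write $[x]$ for the integer part, $x_+=\max(x,0)$ and $E[\xi;B]=E[\xi1_B]$.
The symbols $\to^p$ and $\to^d$ denote convergence in probability and in
distribution. Suprema over $\Theta$ are assumed to be measurable.

\vskip 5pt
{\em Example A: Semiparametric models.} The local asymptotic minimax bound holds
for unbounded losses, but an efficient estimator need not attain it for them.

\vskip 5pt
{\em Example B: Ergodic diffusion process.} The drift and diffusion parameters
are estimated at different rates from discrete observations.

\vskip 5pt
{\em Example C: Cox's regression model.} The partial likelihood may have no
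maximum point, and its score is not a sum of independent terms.

\vskip 5pt
These examples are discussed in Sections \ref{A}, \ref{B} and \ref{C}.

\section{Moment convergence given the $Z$-process test}\label{I}

Let $X_1,X_2,\ldots$ be stationary, let $\Theta\subset\BR^d$ be bounded and open,
and let $\theta_0\in\Theta$. For an $\BR^d$-valued estimating function $z$, put
\[
\BZ_n(u,\theta)=\frac1n\sum_{k=1}^{[un]}z(X_k,\theta),\quad u\in[0,1].
\]
We use the following conditions.

\vskip 5pt
[Z1] There is a non-random function $Z$ such that
$\sup_\theta\|\BZ_n(1,\theta)-Z(\theta)\|\to^p0$ and
$\inf_{\|\theta-\theta_0\|>\varepsilon}\|Z(\theta)\|>0$ for every $\varepsilon>0$.

[Z2] There is an invertible matrix $V$ such that, for every $\delta_n\to0$,
\[
\sup_{u\in[0,1]}\ \sup_{\|\theta-\theta_0\|\leq\delta_n}
\frac{\|\BZ_n(u,\theta)-\BZ_n(u,\theta_0)+uV(\theta-\theta_0)\|}
{n^{-1/2}+\|\theta-\theta_0\|}\to^p0 .
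\]

[Z3] There is a positive definite matrix $\Sigma$ such that
$\sqrt n\,\BZ_n(\cdot,\theta_0)\to^d\Sigma^{1/2}B$ in $D[0,1]$, where $B$ is a
standard Brownian motion in $\BR^d$.

\vskip 5pt
Given a $\Theta$-valued estimator $\widehat\theta_n$ and positive definite random
matrices $\widehat\Sigma_n$, the test statistic is
\[
{\cal T}_n=n\sup_{u\in[0,1]}\BZ_n(u,\widehat\theta_n)^\top
\widehat\Sigma_n^{-1}\BZ_n(u,\widehat\theta_n).
\]

\begin{theorem}\label{main1}
Assume [Z1]--[Z3] and $\alpha(r)=o(r^{-p/2})$ for a given $p>0$. Suppose that
$\|\BZ_n(1,\widehat\theta_n)\|=o_P(n^{-1/2})$, that $\widehat\Sigma_n\to^p\Sigma$,
and that $\|\widehat\Sigma_n\|\leq b$ for a constant $b$. Then, for every $c>0$
and every continuous $\psi$ satisfying (\ref{poly}),
\[
\lim_{n\to\infty}E[\psi(\sqrt n(\widehat\theta_n-\theta_0))\mid{\cal T}_n\leq c]
=E[\psi(V^{-1}\Sigma^{1/2}B(1))].
\]
\end{theorem}

{\bf Remark.} For smooth $z$, the convergences in [Z1] and [Z2] follow from the
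ergodic theorem under first moment conditions. Condition [Z3] holds when
$z(X_k,\theta_0)$ is an ergodic martingale difference sequence with covariance
matrix $\Sigma$. The bound on $\widehat\Sigma_n$ holds for a plug-in estimator
$\Sigma(\widehat\theta_n)$ with a bounded function $\Sigma(\cdot)$.

\vskip 5pt
For independent data we can also say how the critical value governs the tail.

\begin{theorem}\label{tail}
Let the data be i.i.d., let $Z(\theta)=E[z(X_1,\theta)]$, and let
$\widehat\Sigma_n=\Sigma(\widehat\theta_n)$. Suppose that $Z(\theta)$ and
$\Sigma(\theta)^{-1}$ are bounded on $\Theta$ and that
\begin{equation}\label{maximal}
\sup_nE\Bigl[\sup_\theta n\|\BZ_n(1,\theta)-Z(\theta)\|^2\Bigr]<\infty .
\end{equation}
Put $W_n=\sqrt n\|\Sigma(\widehat\theta_n)^{-1/2}Z(\widehat\theta_n)\|$.

(i) If $0<\lambda<1/(2\sqrt c)$, there is $x_0$ such that
\[
P(W_n>x,\ {\cal T}_n\leq c)\leq e^{-\lambda x\log x},\quad\forall n,\ \forall x\geq x_0 .
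\]

(ii) For every $\lambda>1/(2\sqrt c)$ this assertion fails for the sample mean
under a certain law with variance one.
\end{theorem}

{\bf Remark.} For the sample mean, $W_n$ is the absolute standardized error.
Acceptance then bounds the centered observations by $2\sqrt{cn}$, and the order
$x\log x$ is that of the inequality of Fuk and Nagaev (1971).

\vskip 5pt
We prepare a lemma which is used again in Section \ref{II}. For integers $K\geq0$
and $\ell\geq1$, the {\em ternary tree} has the root $\{1,\ldots,5^K\ell\}$. The
three children of a window are its first, third and last fifths, and the leaves
have length $\ell$. Suppose that each leaf is declared good or bad according to
the observations in it. Any other window is called bad if at least two of its
children are bad, and good otherwise.

\begin{lemma}\label{cantor}
Let $\alpha(r)=o(r^{-a})$ for some $a>0$. There exist $\ell_0$ and a
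non-increasing function $\delta(\ell)\to0$ with the following property. If
$\ell\geq\ell_0$ and each leaf is bad with probability at most $1/12$, then
\[
P(\mbox{the root is bad})\leq2^{-2^K}+\delta(\ell)(5^K\ell)^{-a}.
\]
\end{lemma}

{\it Proof.} Let $q_j$ be the largest probability that a window of length
$5^j\ell$ in the tree is bad. Then $q_{j+1}\leq3q_j^2+3\alpha(5^j\ell)$. Put
\[
\delta(\ell)=6\cdot5^a\sup_{r\geq\ell}r^a\alpha(r),\quad
u_j=\tfrac16\,2^{-2^j},\quad v_j=\delta(\ell)(5^j\ell)^{-a}.
\]
We have $6u_j^2=u_{j+1}$ and $3\alpha(5^j\ell)\leq v_{j+1}/2$. If $\ell$ is so
large that $12\cdot5^av_0\leq1$, then also $6v_j^2\leq v_{j+1}/2$. Since
$q_0\leq u_0$ and $3(u_j+v_j)^2\leq6u_j^2+6v_j^2$, induction gives
$q_j\leq u_j+v_j$. \qed

\vskip 5pt
{\it Proof of Theorem \ref{main1}.} We first show that
\begin{equation}\label{Xi}
\Xi_n:=\sup_{\theta\in\Theta}\frac{\|\theta-\theta_0\|}{n^{-1/2}+\|\BZ_n(1,\theta)\|}=O_P(1).
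\end{equation}
Let $\eta>0$. By [Z2] there is $\delta>0$ such that, for large $n$, with
probability at least $1-\eta$ all $\theta$ with $\|\theta-\theta_0\|\leq\delta$ satisfy
\[
\|\theta-\theta_0\|\leq\|V^{-1}\|\{\|\BZ_n(1,\theta)\|+\|\BZ_n(1,\theta_0)\|\}
+\tfrac12(n^{-1/2}+\|\theta-\theta_0\|).
\]
Together with [Z3], this bounds the ratio in (\ref{Xi}) on that ball. Outside
the ball we use [Z1] and the boundedness of $\Theta$.

Hence $H_n:=\sqrt n\|\widehat\theta_n-\theta_0\|=O_P(1)$. Using [Z2] again we obtain,
uniformly in $u$,
\begin{eqnarray*}
\sqrt n(\widehat\theta_n-\theta_0)&=&V^{-1}\sqrt n\,\BZ_n(1,\theta_0)+o_P(1),\\
\sqrt n\,\BZ_n(u,\widehat\theta_n)&=&\sqrt n\{\BZ_n(u,\theta_0)-u\BZ_n(1,\theta_0)\}+o_P(1).
\end{eqnarray*}
Therefore
\[
(\sqrt n(\widehat\theta_n-\theta_0),{\cal T}_n)\to^d
\Bigl(V^{-1}\Sigma^{1/2}B(1),\ \sup_u\|B(u)-uB(1)\|^2\Bigr).
\]
The two limits are independent, and the second has a continuous law which gives
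positive mass to $[0,c]$. It thus remains to prove that
$H_n^p1\{{\cal T}_n\leq c\}$ is asymptotically uniformly integrable.

Choose $M$ with $P(\Xi_\ell>M)\leq1/12$ for all large $\ell$. For $K$ with
$5^K\leq\sqrt n$, take the ternary tree with $\ell=[n/5^K]$, so that
$\ell\geq[\sqrt n]$ and $5^K\ell\geq n/2$. Call a leaf bad if $\Xi_\ell$, computed
from that leaf, exceeds $M$. On $\{{\cal T}_n\leq c\}$ every window $I$ satisfies
\[
\Bigl\|\sum_{k\in I}z(X_k,\widehat\theta_n)\Bigr\|\leq2\sqrt{bcn}.
\]
If in addition one leaf is good, it follows that
\[
H_n\leq M\{\sqrt{n/\ell}+2\sqrt{bc}\,n/\ell\}\leq C5^K,
\]
where the constant $C$ may be taken larger than the diameter of $\Theta$. If no
leaf is good, the root is bad. So Lemma \ref{cantor} yields, uniformly in these $K$,
\[
P(H_n>C5^K,\ {\cal T}_n\leq c)\leq2^{-2^K}+o(n^{-p/2}).
\]
The event is empty for $5^K>\sqrt n$. Consequently
\[
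E[H_n^p;\,H_n>C5^{K_0},\,{\cal T}_n\leq c]\leq
\sum_{K\geq K_0}(C5^{K+1})^p2^{-2^K}+o(n^{-p/2})\sum_{5^K\leq\sqrt n}(C5^{K+1})^p .
\]
The last term tends to zero as $n\to\infty$, and the first as $K_0\to\infty$. \qed

\vskip 5pt
{\it Proof of Theorem \ref{tail}.} (i) Take $h$ with $2\sqrt c<h<1/\lambda$. Since
$W_n\leq C\sqrt n$, we may assume $n\geq x^2/C^2$. Put $\ell=\lceil hn/x\rceil$.
There are $[n/\ell]=(1+o(1))x/h$ disjoint windows of length $\ell$, where $o(1)$
refers to $x\to\infty$ and is uniform in $n$. On the event in question, each such
window $I$ satisfies
\[
\Bigl\|\widehat\Sigma_n^{-1/2}\sum_{k\in I}z(X_k,\widehat\theta_n)\Bigr\|\leq2\sqrt{cn}
\quad\mbox{and}\quad
\ell\|\widehat\Sigma_n^{-1/2}Z(\widehat\theta_n)\|\geq h\sqrt n,
\]
and hence
\[
\sup_\theta\Bigl\|\Sigma(\theta)^{-1/2}\sum_{k\in I}\{z(X_k,\theta)-Z(\theta)\}\Bigr\|
\geq(h-2\sqrt c)\sqrt n .
\]
These events are independent. By (\ref{maximal}) and Markov's inequality each has
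probability $O(\ell/n)=O(1/x)$. The product is at most $\exp\{-(1+o(1))h^{-1}x\log x\}$.

(ii) Take $\Theta=(-1,1)$, $z(y,\theta)=y-\theta$, $\Sigma(\theta)=1$, and a
symmetric density with variance one which is asymptotic to a multiple of
$|y|^{-3}(\log|y|)^{-2}$. Take $h$ with $1/\lambda<h<2\sqrt c$, and
$0<\delta<\min(h/3,1/4)$ with $h/2+(h+3)\delta<\sqrt c$. Let $n=N^4$, split the
sample into $N$ windows of length $\ell=N^3$, and put
$S_t=n^{-1/2}\sum_{k\leq t}X_k$.

Let $A_j$ be the event that the $j$-th window contains an index $i$, within
$\delta\ell$ of its midpoint, such that
\[
|S_{(j-1)\ell}+n^{-1/2}X_i-jh|\leq\delta/2,
\]
and such that all partial sums of the other observations in the window are at
most $\delta\sqrt n/2$ in absolute value. On $A_j$ we have
$|S_{j\ell}-jh|\leq\delta$. Given a past in $A_1\cap\cdots\cap A_{j-1}$, different
$i$ give disjoint events. By Kolmogorov's inequality, the condition on the other
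observations has probability at least $1/2$ for large $N$. Thus the conditional
probability of $A_j$ is at least a constant times $\ell/(n\log^2n)$, and
\[
P(A_1\cap\cdots\cap A_N)\geq\exp\{-(1+o(1))N\log N\}.
\]
On this event $|S_t-ht/\ell|\leq h/2+(h+2)\delta$ for all $t$, and
$|S_n-hN|\leq\delta$. For large $N$ the sample mean then lies in $\Theta$,
${\cal T}_n\leq c$, and $W_n>x:=hN-2\delta$. Since $1/h<\lambda$, the bound in (i)
fails. \qed

\section{Moment convergent versions of general estimators}\label{II}

Let $\Theta$ be a convex subset of a separable Banach space $\BB$. For each $n$ we
observe $X_1^n,\ldots,X_n^n$, and the true value is $\theta_n\in\Theta$. For every
window $I\subset\{1,\ldots,n\}$, let $\widehat\theta_I$ be a $\Theta$-valued
estimator computed from the observations in $I$. We write $\widehat\theta_n$ for
the one based on all the data. To allow different rates, let $D_n$ be a known,
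non-random, bounded and invertible linear operator on $\BB$, and put
$R_n=\sqrt nD_n$. Usually $D_n$ is the identity. The only condition on the
estimators is the following.

\vskip 5pt
[L] There exist $\BB$-valued random variables $\varphi_k^n$ and a nonzero centered
Gaussian element $G$ such that, for every sequence of windows $I=I_n$ with
$|I|\geq\sqrt n$,
\[
\sqrt{|I|}\,D_n(\widehat\theta_I-\theta_n)
=\frac1{\sqrt{|I|}}\sum_{k\in I}\varphi_k^n+o_P(1)\to^dG .
\]

If $(X_k,\varphi_k)$ is a fixed stationary sequence and the same estimation rule
is applied to every window, then [L] follows from (\ref{al}).

\vskip 5pt
We now define $\widetilde\theta_n$. Write $\|y\|_n=\|D_ny\|$, and put
\[
K=\lceil2\log_2\log n\rceil,\quad\ell=[n/5^K],\quad\ell'=[\ell/3],\quad J=6K,\quad A=25000 .
\]

{\em Pilot values.} Take the ternary tree of Section \ref{I}. For a leaf $I$, let
$I^-$ and $I^+$ be its first and last $\ell'$ indices. Attach to $I$ the point
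$\widehat\theta_I$ and the change point contrast
\[
s_I=\sqrt{\ell'/2}\,\|\widehat\theta_{I^-}-\widehat\theta_{I^+}\|_n .
\]
Every other window receives the median of the three contrasts of its children,
and the first member of the $\|\cdot\|_n$-closest pair among their three points
(ties are broken in a fixed order). Let $\bar s$ and $\bar\theta$ be the values at
the root.

{\em Correction.} Put $m_J=n$ and $m_{j-1}=[(1-1/\log n)m_j/2]$ for $j=J,\ldots,1$.
The {\em binary tree} has the root $\{1,\ldots,n\}$. A window $I$ of height
$j\geq1$ has length $m_j$, and its children $I'$ and $I''$ consist of its first and
last $m_{j-1}$ indices. At height $0$ put $\widetilde\theta_I=\bar\theta$. Going
upwards, put
\begin{equation}\label{rec}
C_I=\frac{\widetilde\theta_{I'}+\widetilde\theta_{I''}}2,\qquad
\widetilde\theta_I=C_I+(\widehat\theta_I-C_I)
\min\Bigl\{1,\frac{A\bar s}{\sqrt{|I|}\,\|\widehat\theta_I-C_I\|_n}\Bigr\},
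\end{equation}
with $\widetilde\theta_I=C_I$ if $\widehat\theta_I=C_I$. A window thus keeps its own
estimate if this agrees with the corrected estimates of its children. Otherwise
it moves from their average only a limited distance towards its own estimate.

Let $\widetilde\theta_n$ be the value at the root. It is a convex combination of
the $\widehat\theta_I$, so it lies in $\Theta$. For the finitely many $n$ for which
the trees are not defined or contain an empty window, put
$\widetilde\theta_n=\widehat\theta_n$.

\begin{theorem}\label{main2}
Assume [L] and $\alpha(r)=o(r^{-a})$ for some $a>0$.

(i) It holds that $P(\widetilde\theta_n=\widehat\theta_n)\to1$.

(ii) There are events $E_n$ with $P(E_n^c)=o(n^{-a})$ such that
\[
\limsup_{n\to\infty}E[\|R_n(\widetilde\theta_n-\theta_n)\|^q;E_n]<\infty,\quad\forall q>0 .
\]

(iii) If $\Theta$ is bounded and $\|R_n\|^p=O(n^a)$, then for every continuous
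$\psi$ satisfying (\ref{poly}),
\[
\lim_{n\to\infty}E[\psi(R_n(\widetilde\theta_n-\theta_n))]
=\lim_{n\to\infty}E[\psi(R_n(\widehat\theta_n-\theta_n))\mid\widetilde\theta_n=\widehat\theta_n]
=E[\psi(G)].
\]
When $D_n$ is the identity, this applies with $p=2a$.
\end{theorem}

{\bf Remark.} The second limit in (iii) is the counterpart of Theorem \ref{main1}
for a diagnostic whose size tends to zero. If $\Theta=\BB$, $\theta_n$ is fixed and
$D_n$ is the identity, first replace $\widehat\theta_I$ by $0$ whenever its norm
exceeds $\log n$. This preserves [L], and (ii) gives the moment convergence for
all $p<2a$. The constants $A$ and $J$ are chosen for the proof and are not meant
as practical tuning.

\vskip 5pt
The proof uses three elementary inequalities. Put
$\pi_\tau(y)=y\min(1,\tau/\|y\|)$, with $\pi_\tau(0)=0$.

\begin{lemma}\label{elem}
(i) For $v,y,\Gamma\in\BB$ and $\tau>0$,
\[
\|v+\pi_\tau(y-v)-\Gamma\|\leq(\|v-\Gamma\|-\tau)_++2\min(\|y-\Gamma\|,\tau).
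\]

(ii) For $x,y\geq0$ and $\gamma,q>0$,
\[
(\tfrac34(x+y)-200\gamma)_+^q\leq(\tfrac45)^q(x^q+y^q)
+(\tfrac32)^q(x^q1\{y>8\gamma\}+y^q1\{x>8\gamma\}).
\]

(iii) If $G$ is a nonzero centered Gaussian element and
$\gamma=(E\|G\|^4)^{1/4}$, then $P(\|G\|\leq\gamma/125)<1/24$.
\end{lemma}

{\it Proof.} (i) Put $v'=v+\pi_\tau(y-v)$. We have
\[
\|v'-y\|=(\|y-v\|-\tau)_+\leq(\|v-\Gamma\|-\tau)_++\|y-\Gamma\|,
\]
which gives the bound with $2\|y-\Gamma\|$. The bound with $2\tau$ follows from
$\|v'-v\|\leq\tau$.

(ii) Let $x\geq y$. If $y\leq x/15$, then $\frac34(x+y)\leq\frac45x$. Otherwise the
left side is at most $(3x/2)^q$. It vanishes unless $x>400\gamma/3$, and in that
case $y>8\gamma$.

(iii) Suppose $P(\|G\|\leq s)\geq1/24$. Let $\sigma^2$ be the supremum of
$E[f(G)^2]$ over linear functionals $f$ of norm one. Bounding the density of $f(G)$
gives $\sigma\leq24s$. The Gaussian concentration inequality (see Ledoux (2001)) states that
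\[
P(|\,\|G\|-E\|G\|\,|\geq t)\leq2e^{-t^2/(2\sigma^2)}.
\]
It yields $E\|G\|\leq s+3\sigma$ and $E|\,\|G\|-E\|G\|\,|^4\leq16\sigma^4$. Hence
$\gamma\leq s+5\sigma\leq121s$. \qed

\vskip 5pt
{\it Proof of Theorem \ref{main2}.} In proving (i) and (ii) we may replace
$\widehat\theta_I$ and $\theta_n$ by their images under $D_n$, and so assume that
$D_n$ is the identity. Put
\[
Y_I=\sqrt{|I|}(\widehat\theta_I-\theta_n),\quad
\widetilde Y_I=\sqrt{|I|}(\widetilde\theta_I-\theta_n),\quad
\gamma=(E\|G\|^4)^{1/4}.
\]
All windows in the construction, and all gaps between siblings, have length at
least $n$ divided by a fixed power of $\log n$. For large $n$ they are longer than
$\sqrt n$. Since [L] holds for every sequence of windows, the convergences deduced
from it below are uniform over the windows.

\vskip 5pt
{\em Step 1: the pilot values.} For a leaf $I$ of the ternary tree, [L] and
$\alpha(\ell')\to0$ show that $(Y_{I^-},Y_{I^+})$ converges in distribution to two
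independent copies of $G$. Thus $s_I\to^d\|G\|$. Choose $M$ with
$P(\|G\|\geq M)<1/48$, and call the leaf good if
\[
\gamma/125\leq s_I\leq M\quad\mbox{and}\quad\|Y_I\|\leq M .
\]
By Lemma \ref{elem} (iii), each leaf is bad with probability at most $1/12$ for
large $n$. Let $E_n$ be the event that the root is good. Since
$2^K\geq(\log n)^2$, Lemma \ref{cantor} gives $P(E_n^c)=o(n^{-a})$.

If two of three numbers lie in an interval, so does their median. If two of three
points are within $\rho$ of $\theta_n$, the closest pair contains one of them and
has distance at most $2\rho$, so both its members are within $3\rho$ of $\theta_n$.
By induction over good windows, on $E_n$ we have $\gamma/125\leq\bar s\leq M$ and
$\|\bar\theta-\theta_n\|\leq3^KM/\sqrt\ell$. Since $m_0\leq n64^{-K}$, it follows that
on $E_n$, for large $n$,
\begin{equation}\label{pilot}
200\gamma\leq\tau:=A\bar s\leq AM,\qquad
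\sqrt{m_0}\,\|\bar\theta-\theta_n\|\leq\sqrt2M(45/64)^{K/2}\leq\gamma .
\end{equation}

{\em Step 2: Gaussian approximations.} From now on, windows belong to the binary
tree. Put $w_j=\frac12\sqrt{m_j/m_{j-1}}$. Uniformly in $j$ we have
$w_j\to1/\sqrt2$, so $w_j\leq3/4$ for large $n$. Let $I$ have height $j\geq1$.
Apply [L] to $I$, to $I'$, to $I''$, and to the gap between them, whose length is
$o(|I|)$. This gives
\begin{equation}\label{add}
Y_I-w_j(Y_{I'}+Y_{I''})\to^p0 .
\end{equation}

By Strassen's (1965) theorem, two laws on $\BB$ at Prokhorov distance less than
$\varepsilon$ can be coupled so that the variables differ by more than
$\varepsilon$ with probability at most $\varepsilon$. Attach to the windows
independent uniform variables $U_I$, independent of the data. We can then find a
function $\Gamma_I$ of $(Y_I,U_I)$ which has exactly the law of $G$ and satisfies
$Y_I-\Gamma_I\to^p0$ uniformly in $I$. Put
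\[
\zeta_I=\|\Gamma_I-w_j(\Gamma_{I'}+\Gamma_{I''})\|+2\min(\|Y_I-\Gamma_I\|,AM).
\]
By (\ref{add}), $\zeta_I\to^p0$ uniformly. As $\|G\|$ has all moments, the
$\zeta_I$ are bounded in every $L_q$. Therefore
\begin{equation}\label{zeta}
\max_IE[\zeta_I^q]\to0,\quad\forall q>0 .
\end{equation}

{\em Step 3: a bound which does not involve the pilot values.} Define
$F_I=\|\Gamma_I\|+\gamma$ at height $0$, and at greater heights
\begin{equation}\label{F}
F_I=(\tfrac34(F_{I'}+F_{I''})-200\gamma)_++\zeta_I .
\end{equation}
With $v_I=w_j(\widetilde Y_{I'}+\widetilde Y_{I''})$, the recursion (\ref{rec}) reads
$\widetilde Y_I=v_I+\pi_\tau(Y_I-v_I)$. By (\ref{pilot}), Lemma \ref{elem} (i) and
induction on the height,
\begin{equation}\label{dom}
\|\widetilde Y_I-\Gamma_I\|\leq F_I\quad\mbox{on }E_n,\mbox{ for every }I .
\end{equation}
The variable $F_I$ depends only on the observations in $I$ and on the uniform
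variables attached to $I$ and its descendants.

\vskip 5pt
{\em Step 4: contraction of the moments.} For $q\geq4$, let $\mu_j(q)$ and
$\kappa_j$ be the maxima of $(E[F_I^q])^{1/q}$ and $P(F_I>8\gamma)$ over the windows
of height $j$. From (\ref{zeta}) and (\ref{F}) we get the crude bound
\begin{equation}\label{crude}
\mu_j(q)\leq C_q2^j,
\end{equation}
which is at most a power of $\log n$ for $j\leq J$. Siblings are separated by at
least $\sqrt n$ indices, and $\alpha([\sqrt n])=o(n^{-a/2})$. Thus (\ref{cov}) and
(\ref{crude}), the latter with $2q$, show that for siblings of height $j$,
\[
E[F_{I'}^q;F_{I''}>8\gamma]\leq\mu_j(q)^q\kappa_j+o(1)
\]
uniformly, and likewise with $I'$ and $I''$ exchanged. Lemma \ref{elem} (ii),
Minkowski's inequality and (\ref{zeta}) now give
\begin{equation}\label{key}
\mu_{j+1}(q)\leq\{2(\tfrac45)^q+2(\tfrac32)^q\kappa_j\}^{1/q}\mu_j(q)+\varepsilon_n(q),
\qquad\kappa_j\leq\Bigl(\frac{\mu_j(4)}{8\gamma}\Bigr)^4,
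\end{equation}
where $\varepsilon_n(q)\to0$ does not depend on $j$.

Take first $q=4$. We have $\mu_0(4)\leq2\gamma$. As long as $\mu_j(4)\leq2\gamma$, we
have $\kappa_j\leq1/256$, and the expression in braces is less than $0.9$. For large
$n$, induction shows that $\mu_j(4)\leq2\gamma$ for all $j\leq J$, and then
\[
\mu_j(4)\leq2\gamma(0.9)^{j/4}+C\varepsilon_n(4).
\]
Now fix any $q\geq4$. By the last bound there is $j_0$, independent of $n$, such that
the expression in braces in (\ref{key}) is less than $0.9$ for $j\geq j_0$ and large
$n$. By (\ref{crude}), $\mu_{j_0}(q)$ is bounded in $n$. Since $J\to\infty$, iterating
(\ref{key}) yields
\begin{equation}\label{end}
\mu_{J-1}(q)\to0\quad\mbox{and}\quad\mu_J(q)\to0 .
\end{equation}

{\em Step 5: conclusion.} Let $I$ be the root. Claim (ii) follows from (\ref{dom})
and (\ref{end}). On $E_n$ we also have
\[
\|Y_I-v_I\|\leq\|Y_I-\Gamma_I\|+\zeta_I+\tfrac34(F_{I'}+F_{I''})\to^p0,
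\]
whereas $\tau\geq200\gamma>0$. So the minimum in (\ref{rec}) equals one at the root
with probability tending to one, which proves (i).

For (iii), return to the original $D_n$. We have
\[
E[\|R_n(\widetilde\theta_n-\theta_n)\|^p;E_n^c]
\leq\|R_n\|^p({\rm diam}\,\Theta)^pP(E_n^c)\to0 .
\]
With (ii), this shows that $\|R_n(\widetilde\theta_n-\theta_n)\|^p$ is asymptotically
uniformly integrable. Both limits in (iii) now follow from (i) and [L]. \qed

\section{Sharpness of the conditions}

Part (i) of the next theorem shows that the mixing rate in Theorem \ref{main1}, and
in Theorem \ref{main2} for the rate $\sqrt n$, cannot be improved for any $p$.
Part (ii) shows that the linear expansion in [L] cannot be omitted, even for
independent data.

\begin{theorem}\label{sharp}
(i) Let $p>0$, and let $\bar\alpha(r)$ be positive and non-increasing with
$\limsup_rr^{p/2}\bar\alpha(r)>0$. There is a stationary model with
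$\Theta=(-2,2)$ and $\alpha\leq\bar\alpha$, satisfying [Z1]--[Z3] and [L] at every
parameter value, in which the following holds. For every sequence of estimators
$\theta_n^*$ and every $c>0$, the variables
\[
|\sqrt n(\theta_n^*-\theta)|^p1\{{\cal T}_n\leq c\}
\]
fail to be asymptotically uniformly integrable under $\theta=1$ or under
$\theta=-1$. In particular, the moments cannot converge up to order $p$ to those
of a Gaussian limit at both values, with or without conditioning on acceptance.

(ii) There are a family of laws for i.i.d.\ data and $[-1,1]$-valued estimators
with $\sqrt n\,\widehat\theta_n\to^dN(0,1)$ under each law, such that the following
holds. If $\sqrt n(\theta_n^*-\widehat\theta_n)\to^p0$ under each law, then
$\limsup_nE[n(\theta_n^*)^2]=\infty$ under at least one of them.
\end{theorem}

{\it Proof.} (i) Choose $\varepsilon\in(0,1]$ and integers $2\leq r_1<r_2<\cdots$ with
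$\bar\alpha(r_i)\geq\varepsilon r_i^{-p/2}$ and $r_{i+1}^{-p/2}\leq r_i^{-p/2}/2$.
Independently for all integers $s$ and all $i$, erase the indices
$s,\ldots,s+r_i-1$ with probability $\varepsilon r_i^{-1-p/2}/8$. Let $\xi_k$ be the
indicator that $k$ is not erased. Then $E[\xi_k]\geq3/4$. We observe
$X_k=(\xi_k,\xi_kY_k)$, where the $Y_k$ are i.i.d.\ $N(\theta,1)$ and independent of
the erasures.

The observations after $k+r$ coincide with a sequence independent of those up to
$k$, unless some erasure starts no later than $k$ and ends after $k+r$. If $i$ is
the first index with $r_i>r$, this exception has probability at most
\[
\frac\varepsilon8\sum_{j\geq i}r_j^{-p/2}\leq\frac\varepsilon4r_i^{-p/2}\leq\frac{\bar\alpha(r)}4 .
\]
Hence $\alpha(r)\leq\bar\alpha(r)$ and $\alpha(r)\to0$, so the sequence is ergodic.

Take $z(X_k,\theta)=\xi_k(Y_k-\theta)$ and $V=\Sigma=\widehat\Sigma_n=E[\xi_1]$. On each
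window, use the mean of the observed $Y_k$, or $0$ if this is undefined or outside
$\Theta$. Conditions [Z1]--[Z3] and [L] follow from the ergodic theorem and the
functional central limit theorem for martingales.

Let $B_n$ be the event that $1,\ldots,n$ are all erased. Then $P(B_n)\to0$ and
${\cal T}_n=0$ on $B_n$. For $n=[r_i/2]$, at least $r_i/2$ possible erasures of length
$r_i$ cover the sample, so $P(B_n)\geq c'n^{-p/2}$ for a constant $c'>0$. On $B_n$ the
data, and hence $\theta_n^*$, are constant. For one of $\theta=\pm1$, this constant
is at distance at least one from $\theta$ for infinitely many such $n$. For these $n$,
\[
E[|\sqrt n(\theta_n^*-\theta)|^p;B_n]\geq c' .
\]

(ii) The laws are indexed by non-negative sequences $h=(h_i)$ whose nonzero terms
are finite in number or tend to infinity. One observation consists of independent
variables $W\sim N(0,1)$, $U$ uniform on $[0,1]$, and $X^{(i)}\sim N(h_i/\sqrt i,1)$
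for $i\geq1$. Put $Y_n=n^{-1/2}\sum_{k\leq n}X_k^{(n)}$, which is $N(h_n,1)$, and
\[
Q_n=\left\{\begin{array}{ll}
Y_n,&\mbox{if }U_1\leq(1+|Y_n|+|W_1|)^{-1},\\
W_1,&\mbox{otherwise}.
\end{array}\right.
\]
Let $\widehat\theta_n$ be $Q_n/\sqrt n$ truncated to $[-1,1]$. If $h_n=0$, then $Q_n$ is
exactly $N(0,1)$ by the symmetry between $Y_n$ and $W_1$. If $h_n$ is large, then
$Q_n=W_1$ with probability close to one. So $\sqrt n\,\widehat\theta_n\to^dN(0,1)$ under
every $h$. On the other hand, there is an absolute constant $\varepsilon>0$ such that
\[
P(\sqrt n\,\widehat\theta_n\geq j)\geq2\varepsilon/j
\quad\mbox{if }h_n=j\geq1\mbox{ and }n\geq j^2 .
\]

Given $\theta_n^*$, we choose $1=n_0<n_1<n_2<\cdots$ inductively. Let $h^{(j)}$ have the
value $i$ at $n_i$ for $1\leq i\leq j$, and be zero elsewhere. Under $h^{(j-1)}$ the
probability of $\{\sqrt n|\theta_n^*-\widehat\theta_n|>1\}$ tends to zero. Changing $h_n$
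from $0$ to $j$ multiplies the law of $n$ observations by a likelihood ratio with
second moment $e^{j^2}$. By the Cauchy--Schwarz inequality the probability still
tends to zero after this change. So we can choose $n_j$ such that, under $h^{(j)}$,
\[
P(\sqrt{n_j}\,|\theta_{n_j}^*|\geq j-1)\geq\varepsilon/j,
\]
and such that $j\sqrt{n_{j-1}/n_j}\leq\varepsilon2^{-j}/j$.

Let $h$ be the limit of the $h^{(j)}$, which belongs to the family. The laws of
$n_i$ observations under $h$ and $h^{(i)}$ differ in total variation by at most
$\sum_{j>i}j\sqrt{n_i/n_j}\leq\varepsilon/(2i)$. Under $h$ we therefore have
\[
E[n_i(\theta_{n_i}^*)^2]\geq\varepsilon(i-1)^2/(2i)\to\infty .
\]
\qed

\section{Example A: Semiparametric models}\label{A}

Let the data be i.i.d., and let the parameter $\theta(P)$ take values in a bounded
convex set $\Theta\subset\BR^d$. Suppose that it is differentiable at $P$ with a
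nonzero efficient influence function $\varphi$. This means that, for each score $g$
in the tangent set, there is a path $P_t$, differentiable in quadratic mean with
score $g$, along which $(\theta(P_t)-\theta(P))/t\to E_P[\varphi g]$. Let
$G\sim N(0,E_P[\varphi\varphi^\top])$.

\begin{corollary}
Let $\widehat\theta_n$ be $\Theta$-valued and efficient at $P$, that is, let (\ref{al})
hold with $\varphi_k=\varphi(X_k)$. Then, for every such path and every continuous
$\psi$ of polynomial growth,
\[
\lim_{n\to\infty}E_{P_{1/\sqrt n}}[\psi(\sqrt n(\widetilde\theta_n-\theta(P_{1/\sqrt n})))]=E[\psi(G)].
\]
\end{corollary}

{\it Proof.} Put $\theta_n=\theta(P_{1/\sqrt n})$ and
$\varphi_k^n=\varphi(X_k)-(\theta_n-\theta(P))$. Consider windows of length
$m\geq\sqrt n$, and pass to a subsequence along which $m/n\to u\in[0,1]$. The laws
$P_{1/\sqrt n}^m$ are contiguous to $P^m$, so the remainder in (\ref{al}) is still
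$o_P(1)$. By Le Cam's third lemma,
$m^{-1/2}\sum_{k\leq m}\varphi(X_k)\to^dG+\sqrt uE_P[\varphi g]$. Also
$\sqrt m(\theta_n-\theta(P))\to\sqrt uE_P[\varphi g]$. Thus [L] holds, and Theorem
\ref{main2} applies with every $a$. \qed

For a subconvex loss $\psi$ and a tangent set which is a convex cone, $E[\psi(G)]$ is
the local asymptotic minimax bound of van der Vaart (1998, Theorem 25.21). Hence,
for a bounded parameter which has an efficient estimator, a single estimator
attains this bound for all continuous subconvex losses of polynomial growth.

\section{Example B: Ergodic diffusion process}\label{B}

Let $X$ be a stationary solution of
\[
dX_t=S(X_t;\theta^A)dt+\sigma(X_t;\theta^B)dW_t,
\]
where $(\theta^A,\theta^B)$ lies in a bounded, open, convex set. We observe $X$ on
$[0,n]$ at the multiples of $\Delta_n$, where $1/\Delta_n$ is an integer and
$n^{-b}\leq\Delta_n=o(1/n)$ for some $b$. Here $n$ denotes the time horizon. Let
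$X_k^n$ consist of the observations in $[k-1,k]$. Let $D_n$ be diagonal, with entries
$1$ for $\theta^A$ and $\Delta_n^{-1/2}$ for $\theta^B$.

Assume that the Gaussian quasi-likelihood estimator has its usual first order
expansion for every equidistant scheme with horizon $t\to\infty$ and step $\Delta$
satisfying $t\Delta\to0$. That is, its normalized error equals the inverse
information matrix times the normalized quasi-score, up to $o_P(1)$, and is
asymptotically normal. See Kessler (1997) and Negri and Nishiyama (2012) for such
results. The quasi-score is a sum over unit time intervals, and each window defines
a scheme of this kind. So [L] holds by stationarity.

If the mixing coefficients of $X$ decrease faster than every power, Theorem
\ref{main2} gives the joint convergence of all moments of
$R_n(\widetilde\theta_n-\theta_0)$, because $\|R_n\|$ grows polynomially. No global
condition on the Hessian and no $L_q$ bound has to be added to the expansion. If the
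coefficients are only $o(r^{-a})$, we apply the theorem to the drift component alone
and obtain its moments up to order $2a$.

\section{Example C: Cox's regression model}\label{C}

Let $(N^k,Y^k,Z^k)$, $k=1,\ldots,n$, be i.i.d., where $N^k$ has the intensity
$\lambda_0(t)e^{\theta^\top Z_t^k}Y_t^k$ on $[0,T]$, and $\theta_0$ lies in a bounded,
open, convex set $\Theta$. A window is now a group of individuals. Let
$\widehat\theta_I$ maximize its partial likelihood, and be a fixed point of $\Theta$
when there is no maximum point in $\Theta$.

Under the conditions of Andersen and Gill (1982, Theorem 4.1), the expansion
(\ref{al}) holds with
\[
\varphi_k=\Sigma^{-1}\int_0^T(Z_t^k-e_t)\,dM_t^k,\qquad
e_t=\frac{E[Z_t^1e^{\theta_0^\top Z_t^1}Y_t^1]}{E[e^{\theta_0^\top Z_t^1}Y_t^1]},
\]
where $M^k$ is the compensated counting process and $\Sigma$ is the information
matrix. The only moment condition among them is that
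$\sup_{t,\theta}Y_t^1\|Z_t^1\|^2e^{\theta^\top Z_t^1}$ be integrable, with $\theta$
ranging over a neighborhood of $\theta_0$. By Theorem \ref{main2}, under the same
conditions $\widetilde\theta_n$ equals Cox's estimator with probability tending to
one, and all moments of $\sqrt n(\widetilde\theta_n-\theta_0)$ converge to those of
$N(0,\Sigma^{-1})$.

\section*{References}
{\small
\begin{description}
\setlength{\itemsep}{0pt}
\item Andersen, P.K. and Gill, R.D. (1982). Cox's regression model for counting processes: a large sample study. {\em Ann. Statist.} {\bf 10}, 1100--1120.
\item Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.I. (2016). Sub-Gaussian mean estimators. {\em Ann. Statist.} {\bf 44}, 2695--2725.
\item Fuk, D.Kh. and Nagaev, S.V. (1971). Probability inequalities for sums of independent random variables. {\em Theory Probab. Appl.} {\bf 16}, 643--660.
\item Horv\'ath, L. and Parzen, E. (1994). Limit theorems for Fisher-score change processes. In {\em Change-point Problems}, IMS Lecture Notes {\bf 23}, 157--169.
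\item Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. {\em J. Mach. Learn. Res.} {\bf 17}.
\item Ibragimov, I.A. (1975). A note on the central limit theorem for dependent random variables. {\em Theory Probab. Appl.} {\bf 20}, 135--141.
\item Ibragimov, I.A. and Has'minskii, R.Z. (1981). {\em Statistical Estimation: Asymptotic Theory}. Springer.
\item Kato, K. (2011). A note on moment convergence of bootstrap $M$-estimators. {\em Statist. Decisions} {\bf 28}, 51--61.
\item Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. {\em Scand. J. Statist.} {\bf 24}, 211--229.
\item Ledoux, M. (2001). {\em The Concentration of Measure Phenomenon}. Amer. Math. Soc.
\item Lerasle, M. and Oliveira, R.I. (2011). Robust empirical mean estimators. arXiv:1112.3914.
\item Lovas, A. and Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.
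\item Merlev\`ede, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In {\em High Dimensional Probability V}, 273--292.
\item Minsker, S. (2022). U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. arXiv:2202.11842.
\item Minsker, S. and Strawn, N. (2017). Distributed statistical estimation and rates of convergence in normal approximation. arXiv:1704.02658.
\item Negri, I. and Nishiyama, Y. (2012). Moment convergence of $Z$-estimators and $Z$-process method for change point problems. arXiv:1206.6961.
\item Nemirovsky, A.S. and Yudin, D.B. (1983). {\em Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Nishiyama, Y. (2010). Moment convergence of $M$-estimators. {\em Statist. Neerlandica} {\bf 64}, 505--507.
\item Passeggeri, R. and Reid, N. (2022). A universal robustification procedure. arXiv:2206.06998.
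\item Rio, E. (2017). {\em Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\item Rousseeuw, P.J. and Bassett, G.W. (1990). The remedian: a robust averaging method for large data sets. {\em J. Amer. Statist. Assoc.} {\bf 85}, 97--104.
\item Strassen, V. (1965). The existence of probability measures with given marginals. {\em Ann. Math. Statist.} {\bf 36}, 423--439.
\item van der Vaart, A.W. (1998). {\em Asymptotic Statistics}. Cambridge Univ. Press.
\item Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. {\em Ann. Inst. Statist. Math.} {\bf 63}, 431--479.
\end{description}
}

\end{document}
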